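# EXACT MINIMAX FORGET TARGETS FOR MACHINE UNLEARNING UNDER AN UNCERTAIN FORGET SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a detector reports only how likely each training sample is to need removal, the predictions that an unlearned model should imitate must be estimated. The recent UADU method uses a likelihood-weighted average with Euclidean error at most $\sqrt2\epsilon+2\sqrt2\beta$, where $\epsilon$ measures likelihood mismatch and $\beta$ measures uncertainty in the retained weight. Its lower bound covers only $\epsilon=0$ and is 16 times smaller. Under the same assumptions, we (i) compute the exact worst-case error of this average, and (ii) determine the exact minimax error in total variation under exact likelihoods, for every $\beta$ and every number of classes. The average is strictly suboptimal, and a closed-form correction attains the optimum. The same correction is optimal in Euclidean distance for two classes and within a factor $1.031$ in general. We also find the exact risk when pairwise retention probabilities are known, and show that no fixed higher order of information lowers it. Finally, we give a target that is within a factor two of optimal on every instance.

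## 1 INTRODUCTION

Machine unlearning updates a trained model so that it behaves as though some of its data had been absent (Cao & Yang, 2015). If those data are mislabeled or poisoned, they must first be detected, and detectors return scores. Uncertainty-Aware Distributional Unlearning (UADU) (Anonymous, 2027) works with such scores directly. It builds a forget target for each sample by averaging the predictions on other samples, weighted by similarity and retention likelihood.

The main theorem of that work compares this target with the expected average over the samples that are actually retained. With exact likelihoods, the error is at most $2\sqrt2\beta$, and along a sequence $\beta\to0$ no estimator does better than $\beta/(4\sqrt2)$. This fixes the worst-case order but leaves two questions:

(i) *What is the best target?* The bounds do not determine the smallest achievable error, or whether the weighted average achieves it.

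(ii) *What can be gained beyond this worst case?* The lower bound uses one family of instances and only sample-wise information.

We answer both questions, with the following contributions:

- We replace the UADU bound with the exact worst-case error of its target, which is at most $\sqrt2\epsilon+\sqrt2\beta/(1+\beta)$. We also show that no estimator avoids the mismatch term.
- Our main result gives the minimax risk in total variation in closed form, together with an estimator attaining it. In Euclidean distance, the gap falls from 16 to less than $1.031$.
- We determine the minimax risk in both distances when all joint retention probabilities of order $k$ are known, for every $k\ge2$.
- We give a target that is instance-optimal within a factor two, whereas the UADU target has no finite factor. On an explicit family with $2k$-wise independent retention, it improves the error from $\Theta(\beta)$ to $O(\beta^k)$.

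## 2 RELATED WORKS

### 2.1 Machine Unlearning

Corrective unlearning considers forget sets that are only partly identified (Goel et al., 2024), and reference-guided unlearning builds targets from held-out predictions (Mirlach et al., 2026). The closest work is Theorem 4.3 of Anonymous (2027), whose model and parameters we adopt. To our knowledge, it is the only earlier guarantee for this estimation problem. Our treatment of the mismatch term starts from an identity in its proof.

### 2.2 Expectations of Ratios

The bias of a random ratio is a classical topic in survey sampling (Hartley & Ross, 1954). For importance sampling with independent draws, finite-sample bounds and the leading bias term are known (Agapiou et al., 2017; Deligiannidis et al., 2024). Farih (2026) gives the sharp two-moment upper bound on $\mathbb E[1/(1+X)]$ for $X\geq0$, and its two-point extremal law also appears in our Theorem 4.1. These works bound the expectation of a given ratio. We additionally optimize over estimators, against dependent Bernoulli laws whose covariance is unknown.

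Several of our tools are established. Bounding a reciprocal by a tangent is the classical moment method (Karlin & Studden, 1966), and is equivalent to the Cauchy–Schwarz step of de Caen (1997). Our covariance estimate is a form of the inequality of Buzano (1974). The lower bounds use indistinguishable laws (Le Cam, 1973). In particular, low-order marginals are known not to reveal whether a random set is empty (Linial & Nisan, 1990; Bogdanov et al., 2016). The factor two in Section 4.4 comes from the principle of interpolatory algorithms (Traub et al., 1988). We prove every version that we use.

## 3 PROBLEM FORMULATION

Let $\Delta$ be the probability simplex on $K\ge2$ classes, with vertices $\mathbf e_c$ and uniform vector $\mathbf u$. Fix a sample $i$ and index the other samples, called references, by $j$. An *instance* consists of:

- finitely many similarities $s_j\ge0$ and predictions $\mathbf q_j\in\Delta$;
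- retention likelihoods $r_j\in[0,1]$ with $\sum_js_jr_j>0$;
- the prediction $\mathbf q_0\in\Delta$ on sample $i$, and a dependence bound $\kappa\ge1$.

Let $M_j\in\{0,1\}$ indicate that reference $j$ is retained. The law of $\mathbf M$, given the evidence and the removal of $i$, is unknown. Write $\pi_j=\mathbb EM_j$ and $D=\mathrm{diag}(\pi_j(1-\pi_j))$. A law is *admissible* if it meets the two assumptions of UADU.

**Assumption 3.1** (Positive reference weight)**.** $\sum_js_j\pi_j>0$.

**Assumption 3.2** (Bounded aggregation variance)**.** $\mathrm{Cov}(\mathbf M)\preceq\kappa D$.

The quantity to estimate is $\bar{\mathbf q}$, and the UADU target is $\mathbf q^{\mathrm f}$:

$$\mathbf Q=\frac{\sum_js_jM_j\mathbf q_j}{\sum_js_jM_j},\qquad \bar{\mathbf q}=\mathbb E\mathbf Q,\qquad \mathbf q^{\mathrm f}=\frac{\sum_js_jr_j\mathbf q_j}{\sum_js_jr_j}.\tag{1}$$

Here $\mathbf Q=\mathbf q_0$ when its denominator vanishes. The mismatch and uncertainty parameters are

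$$\epsilon_i=\frac{\sum_js_j|r_j-\pi_j|}{\sum_js_jr_j},\qquad \beta_i=\frac{\kappa\sum_js_j^2\pi_j(1-\pi_j)}{(\sum_js_j\pi_j)^2}.\tag{2}$$

The UADU bound reads $\|\mathbf q^{\mathrm f}-\bar{\mathbf q}\|_2\le\sqrt2\epsilon_i+2\sqrt2\beta_i$. We also use the total variation norm $\|\mathbf x\|_{\mathrm{TV}}=\frac12\|\mathbf x\|_1$. If the coordinates of $\mathbf x$ sum to zero, then $\|\mathbf x\|_{\mathrm{TV}}=\max_A\sum_{c\in A}x_c$ and $\|\mathbf x\|_2\le\sqrt2\|\mathbf x\|_{\mathrm{TV}}$.

An estimator of order $1$ is a possibly randomized map from instances to $\Delta$. This is the information model of the UADU lower bound. An estimator of order $k\ge2$ also sees the joint law of every set of at most $k$ indicators. For either norm, define the minimax risk

$$\mathcal R^{(k)}(\beta)=\inf_{\widehat{\mathbf q}\text{ of order }k}\ \sup\ \mathbb E\|\widehat{\mathbf q}-\bar{\mathbf q}\|.\tag{3}$$

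The supremum is over all instances with $K$ classes and all admissible laws with $\beta_i\le\beta$ and *exact likelihoods*, meaning $r_j=\pi_j$ for all $j$. Throughout, $\beta>0$ and

$$\theta=1-\frac1K,\qquad \tau=\sqrt\theta,\qquad \gamma=\frac{1+\tau}{2\tau},\qquad \lambda=\frac{\gamma\beta}{1+\gamma\beta}.\tag{4}$$

## 4 METHODS

Section 4.1 evaluates the UADU target exactly, and Section 4.2 corrects it to obtain a minimax target. Section 4.3 allows information about dependence. Section 4.4 turns to individual instances.

### 4.1 Likelihood-Weighted Target

Suppose that a set of classes carries a fraction $t$ of the expected retained weight. Mismatch can raise its estimated probability by $\epsilon\max\{t,1-t\}$, and random normalization can lower its true probability by $t\beta/(t+\beta)$. Both effects can occur together. Define

$$\Phi(\epsilon,\beta)=\max_{0\le t\le1/(1+\epsilon)}\left\{\epsilon\max\{t,1-t\}+\frac{t\beta}{t+\beta}\right\}\le\epsilon+\frac{\beta}{1+\beta}.\tag{5}$$

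**Theorem 4.1** (Exact error of likelihood weighting)**.** *Let $0\le\epsilon<1$. Over all instances and admissible laws with $\epsilon_i\le\epsilon$ and $\beta_i\le\beta$,*

$$\max\|\mathbf q^{\mathrm f}-\bar{\mathbf q}\|_{\mathrm{TV}}=\Phi(\epsilon,\beta),\qquad \max\|\mathbf q^{\mathrm f}-\bar{\mathbf q}\|_2=\sqrt2\,\Phi(\epsilon,\beta).$$

*If $\epsilon>0$, every estimator of order $1$ has worst-case expected total variation error at least $\theta(\epsilon+\beta)/(1+\epsilon+\beta)$ on this class.*

No better bound in terms of $(\epsilon_i,\beta_i)$ holds for $\mathbf q^{\mathrm f}$, so further progress requires a different target. Appendix A.2 contains the proof.

### 4.2 Minimax Target

Assume exact likelihoods. The weighted average ignores which classes the uncertain references predict. We record this in the variance-weighted prediction

$$\boldsymbol\rho=\frac{\sum_js_j^2\pi_j(1-\pi_j)\mathbf q_j}{\sum_js_j^2\pi_j(1-\pi_j)},\tag{6}$$

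with $\boldsymbol\rho=\mathbf u$ if the denominator is zero. For any $\beta\ge\beta_i$, let

$$\widetilde{\mathbf q}=\mathbf q^{\mathrm f}+\lambda^2(\mathbf u-\mathbf q^{\mathrm f})+\eta(\mathbf u-\boldsymbol\rho),\qquad \eta=(1-\lambda)^2\beta\,\frac{1+2\tau}{4\tau}.\tag{7}$$

Let $\mathbf q^\star$ be the Euclidean projection of $\widetilde{\mathbf q}$ onto $\Delta$. The first correction is label smoothing. The second moves mass away from the classes that uncertain references support. The extra cost is one weighted average and one projection.

**Theorem 4.2** (Exact minimax risk)**.** *For every $K\ge2$ and $\beta>0$,*

$$\mathcal R^{(1)}_{\mathrm{TV}}(\beta)=\theta\lambda=\Big(1-\frac1K\Big)\frac{\gamma\beta}{1+\gamma\beta},\qquad \tau\lambda\le\mathcal R^{(1)}_2(\beta)\le\tau\lambda\sqrt{1+\frac{K-2}{16(K-1)}}.\tag{8}$$

*The target $\mathbf q^\star$ satisfies both upper bounds. If the instances are restricted to one value $\kappa>\max\{1,2K\beta\}$, the total variation risk is still at least*

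$$\theta\lambda-\frac{K\beta^2}{2\kappa^2},\tag{9}$$

*and the Euclidean risk is at least $1/\tau$ times this quantity.*

Since $\theta\gamma<1<\gamma$, we have $\theta\lambda<\beta/(1+\beta)=\Phi(0,\beta)$. The UADU target is therefore strictly suboptimal for every $K$ and $\beta$. The Euclidean bounds coincide for $K=2$ and always differ by a factor below $\sqrt{17}/4<1.031$. By Equation (9), the same leading constants hold as $\beta\to0$ for each fixed $\kappa>1$.

The UADU loss uses only the training-label coordinate of its forget target. Merging all other classes reduces that task to $K=2$. Its minimax error is then $\lambda/2\le\frac{1+\sqrt2}{4}\beta<0.604\beta$, however many classes were merged. Appendix A.3 contains the proof.

### 4.3 Higher-Order Retention Information

The UADU lower bound uses two laws with different covariances, so pairwise information tells them apart. The next result measures how much such information helps in general.

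**Theorem 4.3** (Exact value of higher-order information)**.** *For every $k\ge2$, $K\ge2$ and $\beta>0$,*

$$\mathcal R^{(k)}_{\mathrm{TV}}(\beta)=\frac{\theta\beta}{1+\beta},\qquad \mathcal R^{(k)}_2(\beta)=\frac{\tau\beta}{1+\beta}.\tag{10}$$

*For fixed $k$, $K$ and integer $\kappa\ge2$, these formulas hold up to a factor $1-o(1)$ as $\beta\to0$.*

Pairwise information thus replaces $\gamma$ by $1$, and no fixed higher order gives a further worst-case gain. The obstacle is a rare event on which almost all reference weight is removed. Low-order marginals cannot identify the class that survives this event. Appendix A.4 gives the estimator and the proof.

### 4.4 Instance-Optimal Target

A minimax target can be conservative on easy instances. For these, let $P^{\mathrm{ind}}$ retain the references independently with probabilities $r_j$, and set $\mathbf q^{\mathrm{ind}}=\mathbb E_{P^{\mathrm{ind}}}\mathbf Q$. After discarding references with $s_j=0$, the identity $1/s=\int_0^\infty e^{-xs}\,\mathrm dx$ gives

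$$\mathbf q^{\mathrm{ind}}=\mathbf q_0\prod_j(1-r_j)+\sum_j\mathbf q_j\int_0^\infty s_jr_je^{-xs_j}\prod_{l\ne j}\big(1-r_l+r_le^{-xs_l}\big)\,\mathrm dx.\tag{11}$$

This target does not use $\kappa$. One sampled retention mask gives an unbiased estimate of it.

**Theorem 4.4** (Instance optimality and adaptation)**.**

*(a) Fix an instance, a norm and $\epsilon\ge0$. Over the admissible laws with $\epsilon_i\le\epsilon$,*

$$\sup\|\mathbf q^{\mathrm{ind}}-\bar{\mathbf q}\|\le2\inf_{\widehat{\mathbf q}\text{ of order }1}\sup\mathbb E\|\widehat{\mathbf q}-\bar{\mathbf q}\|.$$

*No estimator of order $1$ that ignores $\kappa$ has a smaller factor on all instances, and $\mathbf q^{\mathrm f}$ has no finite factor.*

*(b) Every admissible law with exact likelihoods satisfies $\|\mathbf q^{\mathrm{ind}}-\bar{\mathbf q}\|_{\mathrm{TV}}\le\frac{1+\sqrt2}{2}\beta_i$.*

*(c) If this law is also $2k$-wise independent, for an integer $k\ge1$, then*

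$$\|\mathbf q^{\mathrm{ind}}-\bar{\mathbf q}\|_{\mathrm{TV}}\le(2k-1)!!\left(\frac{\sum_js_j^2}{(\sum_js_j\pi_j)^2}\right)^k.$$

*There are instances with $\beta_i\to0$ on which this bound is $(2k-1)!!\,(6\beta_i)^k$, while $\|\mathbf q^{\mathrm f}-\bar{\mathbf q}\|_{\mathrm{TV}}\ge\beta_i/3$ for every such law.*

By part (b), the Euclidean error of this target is at most $1.71\beta_i$, which is still below the UADU bound. By part (c), it gains faster rates from weak dependence without knowing $k$. Appendix A.5 contains the proof.

## 5 COMPARISON WITH THE BASELINE GUARANTEE

Table 1 evaluates the bounds in the Euclidean norm used by UADU. The entries come from the formulas above; we report no experiments.

Table 1: Coefficient of $\beta$ in the worst-case Euclidean error as $\beta\to0$, with exact likelihoods.

| Bound | $K=2$ | $K=10$ | $K=100$ |
|---|---|---|---|
| UADU upper bound | 2.828 | 2.828 | 2.828 |
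| Exact error of $\mathbf q^{\mathrm f}$ (Theorem 4.1) | 1.414 | 1.414 | 1.414 |
| **Upper bound for $\mathbf q^\star$ (Theorem 4.2)** | **0.854** | **1.001** | **1.028** |
| **Lower bound, order 1 (Theorem 4.2)** | **0.854** | **0.974** | **0.997** |
| UADU lower bound, as stated | 0.177 | 0.177 | 0.177 |
| Exact risk, order $k\ge2$ (Theorem 4.3) | 0.707 | 0.949 | 0.995 |

## 6 CONCLUSION

We determined the exact error of the likelihood-weighted forget target and, under exact likelihoods, the exact minimax risk in total variation for every order of retention information. We also gave a target that is near-optimal on each instance. Like the UADU theorem, these results concern the target and do not certify the unlearned model.

Two gaps remain. For order $1$ and $K\ge3$, the Euclidean risk is determined only within a factor $1.031$. With mismatch, our upper and lower bounds in total variation differ by a factor of at most $(1+\epsilon+\beta)/\theta$.

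## A PROOFS

### A.1 Preliminaries

Rescaling all similarities changes nothing in Equations (1), (2) and (6). In the upper bounds we therefore assume $\sum_js_j\pi_j=1$. Put

$$S=\sum_js_jM_j,\qquad \mathbf V=\sum_js_jM_j\mathbf q_j,\qquad \mathbf q^\pi=\mathbb E\mathbf V.$$

Then $\mathbb ES=1$, and $\mathbf V=S\mathbf Q$ holds even when $S=0$. Hence, for every real $z$,

$$\mathbf Q=(2z-z^2S)\mathbf V+(1-zS)^2\mathbf Q.\tag{12}$$

**Lemma A.1.** *For an admissible law with $\beta_i\le\beta$, and all $\mathbf y\in[0,1]^K$, $z\in\mathbb R$ and $w>0$,*

$$\langle\mathbf y,\mathbf q^\pi-\bar{\mathbf q}\rangle\le(1-z)^2\langle\mathbf y,\mathbf q^\pi\rangle+\frac{z^2\beta}{4w}\Big(w^2+(1+2w)\langle\mathbf y,\boldsymbol\rho\rangle\Big).$$

*Proof.* Let $Y=\langle\mathbf y,\mathbf V\rangle$. The last term of Equation (12) has nonnegative coordinates, so

$$\langle\mathbf y,\bar{\mathbf q}\rangle\ge(2z-z^2)\mathbb EY-z^2\mathrm{Cov}(Y,S).\tag{13}$$

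Let $f_j=\langle\mathbf y,\mathbf q_j\rangle\in[0,1]$. By Assumption 3.2,

$$4w\,\mathrm{Cov}(Y,S)=\mathrm{Var}(Y+wS)-\mathrm{Var}(Y-wS)\le\kappa\sum_js_j^2\pi_j(1-\pi_j)(f_j+w)^2.$$

Since $(f_j+w)^2\le w^2+(1+2w)f_j$, the right side is at most $\beta\big(w^2+(1+2w)\langle\mathbf y,\boldsymbol\rho\rangle\big)$. Substituting into Equation (13) gives the claim. □

**Lemma A.2.** *Suppose that $K$ laws give an estimator the same input, and that their targets satisfy $\frac1K\sum_c\bar q^{(c)}_c\ge\frac1K+\delta$. Then under one of these laws its expected error is at least $\delta$ in total variation and at least $\delta/\tau$ in Euclidean distance.*

*Proof.* The output has the same distribution under all $K$ laws, and $\sum_c\mathbb E\widehat q_c=1$. Thus $\mathbb E[\bar q^{(c)}_c-\widehat q_c]\ge\delta$ for some $c$. Any $\mathbf x$ with zero sum satisfies $x_c\le\|\mathbf x\|_{\mathrm{TV}}$ and $x_c=\langle\mathbf x,\mathbf e_c-\mathbf u\rangle\le\tau\|\mathbf x\|_2$. □

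### A.2 Proof of Theorem 4.1

**Step 1: Upper bound.** Let $\mathbf y$ be the indicator of a set of classes. Put $t=\langle\mathbf y,\mathbf q^\pi\rangle$ and $f_j=\langle\mathbf y,\mathbf q_j\rangle$. Lemma A.1 with $w=1$ and $z=t/(t+\beta)$ gives

$$\langle\mathbf y,\bar{\mathbf q}\rangle\ge t-(1-z)^2t-z^2\beta=\frac{t^2}{t+\beta}.$$

Because $\sum_js_j\pi_j(f_j-t)=0$,

$$\langle\mathbf y,\mathbf q^{\mathrm f}\rangle-t=\frac{\sum_js_j(r_j-\pi_j)(f_j-t)}{\sum_js_jr_j}\le\epsilon\max\{t,1-t\}.$$

If $t\le t_0:=1/(1+\epsilon)$, these inequalities give $\langle\mathbf y,\mathbf q^{\mathrm f}-\bar{\mathbf q}\rangle\le\Phi(\epsilon,\beta)$. If $t>t_0$, we use that $t^2/(t+\beta)$ is increasing and that $1-t_0=\epsilon t_0$:

$$\langle\mathbf y,\mathbf q^{\mathrm f}-\bar{\mathbf q}\rangle\le1-\frac{t_0^2}{t_0+\beta}=\epsilon t_0+\frac{t_0\beta}{t_0+\beta}\le\Phi(\epsilon,\beta).$$

This proves the total variation bound, which implies the Euclidean bound.

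**Step 2: Attainment.** Let $t$ be a maximizer in Equation (5). The objective has slope $1-\epsilon>0$ at zero, so $t>0$. Take $\kappa=1$, $\mathbf q_0=\mathbf e_2$, and two references with

$$\mathbf q_1=\mathbf e_1,\quad \pi_1=r_1=\frac{t^2}{t^2+\beta},\quad s_1=t+\frac\beta t;\qquad \mathbf q_2=\mathbf e_2,\quad \pi_2=1,\quad s_2=1-t.$$

Only one indicator is random, so the law is admissible. We have $\sum_js_j\pi_j=1$, $\beta_i=\beta$, and $\bar q_1=\pi_1s_1/(s_1+s_2)=t^2/(t+\beta)$.

If $t\le1/2$, set $r_2=1$ and add a reference with $\mathbf q_3=\mathbf e_1$, $\pi_3=0$, $r_3=1$ and $s_3=\epsilon/(1-\epsilon)$. If $t>1/2$, instead choose $r_2\in[0,1]$ with $s_2r_2=t_0-t$. In both cases $\epsilon_i=\epsilon$ and $q_1^{\mathrm f}=t+\epsilon\max\{t,1-t\}$. Therefore $\mathbf q^{\mathrm f}-\bar{\mathbf q}=\Phi(\epsilon,\beta)(\mathbf e_1-\mathbf e_2)$.

**Step 3: Arbitrary estimators.** Let $\epsilon>0$ and $\kappa=1$. Keep the first reference of Step 2, with $t=t_0$. Add $K$ references with predictions $\mathbf e_1,\dots,\mathbf e_K$, similarity $1-t_0$ and likelihood zero. Under law $c$, the $c$-th added reference is always retained and the other added references never are.

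Each law has $\epsilon_i=\epsilon$, $\beta_i=\beta$ and $\bar{\mathbf q}^{(c)}=(1-\psi)\mathbf e_1+\psi\mathbf e_c$, where

$$1-\psi=\frac{t_0^2}{t_0+\beta}\le\frac1{1+\epsilon+\beta}.$$

Lemma A.2 applies with $\delta=\theta\psi$. □

### A.3 Proof of Theorem 4.2

**Step 1: Total variation upper bound.** With exact likelihoods, $\mathbf q^{\mathrm f}=\mathbf q^\pi$. Set

$$z=1-\lambda,\qquad a=\lambda^2+\eta,\qquad b=\frac{z^2\beta\tau}{4},\qquad \mathbf x=\widetilde{\mathbf q}-\bar{\mathbf q}.$$

Apply Lemma A.1 with this $z$ and $w=\tau$. The corrections in Equation (7) cancel the terms in $\mathbf q^\pi$ and $\boldsymbol\rho$, leaving

$$\langle\mathbf y,\mathbf x\rangle\le a\langle\mathbf y,\mathbf u\rangle+b\qquad\text{for all }\mathbf y\in[0,1]^K.\tag{14}$$

Using $\theta\gamma=\tau(1+\tau)/2$ and $z\gamma\beta=\lambda$,

$$\theta a+b=\theta\lambda^2+z^2\beta\,\frac{\tau(1+\tau)}2=\theta(\lambda^2+z\lambda)=\theta\lambda.\tag{15}$$

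The coordinates of $\mathbf x$ sum to zero, so $\|\mathbf x\|_{\mathrm{TV}}=\langle\mathbf y,\mathbf x\rangle$ for the indicator $\mathbf y$ of a proper subset of the classes. This indicator has $\langle\mathbf y,\mathbf u\rangle\le\theta$. Hence $\|\mathbf x\|_{\mathrm{TV}}\le\theta\lambda$.

**Step 2: Euclidean upper bound.** Suppose $\mathbf x\ne0$, with smallest coordinate $x_c$ and largest coordinate $x_d$. Taking $\mathbf y=(\mathbf x-x_c\mathbf 1)/(x_d-x_c)$ in Equation (14) gives

$$\|\mathbf x\|_2^2\le-ax_c+b(x_d-x_c)=\big\langle\mathbf x,\ a(\mathbf u-\mathbf e_c)+b(\mathbf e_d-\mathbf e_c)\big\rangle.$$

By Cauchy–Schwarz and Equation (15),

$$\|\mathbf x\|_2^2\le\theta a^2+2ab+2b^2=\frac{(\theta a+b)^2}{\theta}+\Big(2-\frac1\theta\Big)b^2=\theta\lambda^2+\frac{K-2}{K-1}\,b^2.$$

Since $z\le1\le\gamma$, we have $b\le\tau\lambda/4$. This is the required bound for $\widetilde{\mathbf q}$.

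**Step 3: Projection.** Euclidean projection onto $\Delta$ does not increase the Euclidean distance to $\bar{\mathbf q}$. Since $\widetilde{\mathbf q}$ sums to one, the projection is $(\widetilde{\mathbf q}-\nu\mathbf 1)_+$ for some $\nu\ge0$. It raises the negative coordinates to zero, which reduces the $\ell_1$ distance to $\bar{\mathbf q}$ by the total amount added. It lowers the other coordinates by the same total, which increases that distance by at most this amount. Both bounds therefore hold for $\mathbf q^\star$.

**Step 4: Indistinguishable laws.** Fix $\kappa>\max\{1,2K\beta\}$. Take $K$ blocks of $L$ references each, all with similarity one, where block $d$ predicts $\mathbf e_d$. Give every reference the likelihood $\pi=\kappa/(\kappa+K\beta L)$, and put $m=L\pi$. Then

$$\kappa L\pi(1-\pi)=K\beta m^2,\tag{16}$$

so $\beta_i=\beta$ under exact likelihoods. As $L\to\infty$, we have $m\to\kappa/(K\beta)>2$ and $K\beta m^2\to\kappa^2/(K\beta)>2$. For large $L$, therefore,

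$$m>2,\qquad \frac L{L-1}\le\kappa,\qquad \beta':=\beta-\frac1{4Km^2}>0.$$

For each class $c$ we construct a law as follows. Let $v_c=\tau/(1+\tau)$ and $v_d=1$ for $d\ne c$. From $K=1/(1-\tau^2)$ we obtain

$$\sum_dv_d=K\tau,\qquad \|\mathbf v\|_2^2=\frac{K\tau}{\gamma}.$$

Put $h=\gamma\beta'/\tau$. Let $\xi=h$ with probability $1/(1+h)$, and $\xi=-1$ otherwise, so that $\mathbb E\xi=0$ and $\mathrm{Var}\,\xi=h$.

Given $\xi$, round each number $m(1+\xi v_d)\ge0$ independently to its floor or ceiling, preserving its mean. Call the results $N_d$. They stay bounded as $L\to\infty$, so $N_d\le L$ for large $L$. Given $\mathbf N$, retain a uniformly random subset of size $N_d$ in block $d$, independently across blocks. Every reference is retained with probability $m/L=\pi$, so all $K$ laws have exact likelihoods for the same instance.

**Step 5: Admissibility.** Each rounding has variance at most $1/4$. By Equation (16),

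$$\mathrm{Cov}(\mathbf N)\preceq m^2h\,\mathbf v\mathbf v^\top+\tfrac14I\preceq\big(K\beta'm^2+\tfrac14\big)I=\kappa L\pi(1-\pi)I.$$

Write any $\mathbf g\in\mathbb R^{KL}$ as the orthogonal sum $\mathbf g^\parallel+\mathbf g^\perp$, where $\mathbf g^\parallel$ is constant on each block and $\mathbf g^\perp$ sums to zero on each block. The last display gives

$$\mathrm{Var}\langle\mathbf g^\parallel,\mathbf M\rangle\le\kappa\pi(1-\pi)\|\mathbf g^\parallel\|_2^2.$$

The variable $\langle\mathbf g^\parallel,\mathbf M\rangle$ is a function of $\mathbf N$, while $\mathbb E[\langle\mathbf g^\perp,\mathbf M\rangle\mid\mathbf N]=0$. The two parts are thus uncorrelated. Let $\mathbf g^\perp_d$ be the restriction of $\mathbf g^\perp$ to block $d$. The variance formula for sampling without replacement and Jensen's inequality give

$$\mathrm{Var}\langle\mathbf g^\perp,\mathbf M\rangle=\sum_d\frac{\mathbb E[N_d(L-N_d)]}{L(L-1)}\|\mathbf g^\perp_d\|_2^2\le\frac L{L-1}\pi(1-\pi)\|\mathbf g^\perp\|_2^2.$$

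Adding the two bounds proves $\mathrm{Cov}(\mathbf M)\preceq\kappa D$.

**Step 6: Separation.** If $\xi=-1$, every block other than $c$ is empty. Block $c$ is nonempty because $m/(1+\tau)>1$. Hence $Q_c=1$.

Given $\xi=h$, the total count has mean $\mu=Km(1+\tau h)=Km(1+\gamma\beta')$, and the count outside block $c$ has mean $Km\theta(1+h)$. Equation (13) does not use Assumption 3.2, so it applies to this conditional law with $z=1$, $Y=N_c/\mu$ and $S=\sum_dN_d/\mu$. The counts are conditionally independent, so $\mathrm{Cov}(Y,S\mid\xi=h)\le1/(4\mu^2)$. Thus

$$\mathbb E[Q_c\mid\xi=h]\ge1-\frac{\theta(1+h)}{1+\gamma\beta'}-\frac1{4K^2m^2}.$$

Averaging over $\xi$ yields

$$\bar q_c^{(c)}\ge\frac1K+\frac{\theta\gamma\beta'}{1+\gamma\beta'}-\frac1{4K^2m^2}\ge\frac1K+\theta\lambda-\frac1{2Km^2}.$$

The last step holds because $x\mapsto\theta\gamma x/(1+\gamma x)$ has slope at most $\theta\gamma\le1$ for $x\geq0$.

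Apply Lemma A.2 and let $L\to\infty$. This gives Equation (9) and its Euclidean counterpart. Letting $\kappa\to\infty$ gives the lower bounds in Equation (8). □

### A.4 Proof of Theorem 4.3

**Step 1: Upper bound.** Pairwise marginals determine $\sigma^2=\mathrm{Var}(S)\le\beta$ and $\mathbb E[S\mathbf V]$. Set $z=1/(1+\sigma^2)$ and $\omega=\mathbb E(1-zS)^2=\sigma^2/(1+\sigma^2)$. The estimator

$$\widehat{\mathbf q}=2z\mathbf q^\pi-z^2\mathbb E[S\mathbf V]+\omega\mathbf u$$

uses only this information. By Equation (12), $\bar{\mathbf q}-\widehat{\mathbf q}=\omega(\mathbf v-\mathbf u)$ for some $\mathbf v\in\Delta$. Its errors are thus at most $\theta\omega$ and $\tau\omega$, and $\omega\le\beta/(1+\beta)$. Projecting onto $\Delta$ preserves both bounds, as in Appendix A.3.

**Step 2: Hiding whether a group is empty.** Fix an integer $T\ge2$. For every polynomial $g$ of degree at most $k$, Lagrange interpolation gives

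$$g(1)=\sum_{l=0}^kw_l\,g(lT),\qquad w_l=\prod_{0\le j\le k,\ j\ne l}\frac{1/T-j}{l-j}.$$

We have $\sum_lw_l=1$. As $T\to\infty$, $w_0\to1$ and all other weights tend to zero. Let $w_l^\pm$ be the positive and negative parts, put $Z=\sum_lw_l^+=1+\sum_lw_l^-$, and define

$$\mu_0=\frac1Z\sum_lw_l^+\delta_{lT},\qquad \mu_1=\frac1Z\Big(\delta_1+\sum_lw_l^-\delta_{lT}\Big).$$

These probability measures on $\{0,\dots,kT\}$ have the same first $k$ moments. Moreover, $a_T:=\mu_1(\{1\})\,\mu_0(\{0\})^{K-1}\to1$ as $T\to\infty$.

In a group of $kT$ references, draw a size $N$ from either measure and retain a uniformly random subset of that size. Any $l\le k$ given references are all retained with probability $\mathbb E\binom Nl/\binom{kT}l$. This is the same for both measures. By inclusion–exclusion, all marginals of order at most $k$ agree. Let $\pi$ be the common retention probability.

**Step 3: Indistinguishable laws.** Fix $0<p<\beta/(1+\beta)$ and an integer $\kappa\ge1+pkT$. Take $\kappa$ heavy references with similarity one and prediction $\mathbf e_1$. With probability $p$ they are all removed, and otherwise they are all retained. Add $K$ light groups of $kT$ references each, with similarity $\zeta>0$, where group $d$ predicts $\mathbf e_d$. Under law $c$:

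- if the heavy references are retained, the light references are retained independently with probability $\pi$;
- otherwise the light groups are drawn independently as in Step 2, using $\mu_1$ for group $c$ and $\mu_0$ for the others.

All marginals of order at most $k$ agree across these $K$ laws. We take the likelihoods to be exact.

The light indicators have the same conditional means in both cases, so they are uncorrelated with the heavy ones. By Cauchy–Schwarz, the covariance matrix of any $n$ variables is at most $n$ times its diagonal. The heavy block therefore satisfies Assumption 3.2. The covariance of the light block is at most $1-p+pkT\le\kappa$ times its diagonal. Each law is thus admissible. As $\zeta\to0$, we have $\beta_i\to p/(1-p)<\beta$.

**Step 4: Separation.** Given that the heavy references are removed, $\mathbf Q=\mathbf e_c$ with probability at least $a_T$ under law $c$. When they are retained, $\mathbf Q\to\mathbf e_1$ as $\zeta\to0$. Hence

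$$\liminf_{\zeta\to0}\frac1K\sum_c\bar q_c^{(c)}\ge\frac{1-p}K+pa_T.$$

By Lemma A.2, the total variation risk is at least $p(a_T-1/K)$, and the Euclidean risk is at least $1/\tau$ times this quantity. Letting $p\uparrow\beta/(1+\beta)$ and $T\to\infty$, with $\kappa$ large enough, proves Equation (10). For a fixed integer $\kappa\ge2$, take $T=\lfloor(\kappa-1)/(k\beta)\rfloor$, which tends to infinity as $\beta\to0$. □

### A.5 Proof of Theorem 4.4

**Step 1: The factor two.** The law $P^{\mathrm{ind}}$ is admissible, has zero mismatch, and has target $\mathbf q^{\mathrm{ind}}$. For any estimator and any law in the class,

$$\|\mathbf q^{\mathrm{ind}}-\bar{\mathbf q}\|\le\mathbb E\|\widehat{\mathbf q}-\mathbf q^{\mathrm{ind}}\|+\mathbb E\|\widehat{\mathbf q}-\bar{\mathbf q}\|.$$

Each term on the right is at most the worst-case error of the estimator.

**Step 2: Sharpness.** Take $\epsilon=0$ and three references of equal positive similarity. One predicts $\mathbf e_2$ and is always retained. The other two predict $\mathbf e_1$ and are each retained with probability $\pi\in(0,1/2)$. If both are retained with probability $x$, then $\bar q_1=\pi-x/3$ and $\bar q_2=1-\bar q_1$.

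For $\kappa=1$, the positive semidefinite matrix $D-\mathrm{Cov}(\mathbf M)$ has zero diagonal, so it vanishes and $x=\pi^2$. The optimal error is then zero, and any estimator with a finite factor must output $\mathbf q^{\mathrm{ind}}$. This excludes $\mathbf q^{\mathrm f}$, since $q_1^{\mathrm f}=2\pi/(1+2\pi)>\pi$.

An estimator that ignores $\kappa$ gives the same output for $\kappa=2$, where every $x\in[0,\pi]$ is admissible. Its worst-case error is $(\pi-\pi^2)\|\mathbf e_1-\mathbf e_2\|/3$, whereas the midpoint achieves $\pi\|\mathbf e_1-\mathbf e_2\|/6$. The ratio tends to two as $\pi\to0$. This proves (a).

**Step 3: Worst-case error.** Fix a set $A$ of classes and $\beta>\beta_i$. Merge the classes into $A$ and its complement. The given law and $P^{\mathrm{ind}}$ are both admissible for the resulting two-class instance, with the same $\beta_i$. By Theorem 4.2 with $K=2$, the probabilities that their targets assign to $A$ lie within $\frac{1+\sqrt2}4\beta$ of the same number. Taking the maximum over $A$ and letting $\beta\downarrow\beta_i$ proves (b).

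**Step 4: Limited independence.** Let $g(s)=(1-(1-s)^{2k})/s$, a polynomial of degree $2k-1$. Then

$$\mathbf Q=g(S)\mathbf V+(1-S)^{2k}\mathbf Q.$$

Both $g(S)\mathbf V$ and $(1-S)^{2k}$ have degree at most $2k$ in $\mathbf M$, so their expectations agree under the given law and $P^{\mathrm{ind}}$. With $\omega=\mathbb E(1-S)^{2k}$, it follows that $\mathbf q^{\mathrm{ind}}-\bar{\mathbf q}=\omega(\mathbf v-\mathbf v')$ for some $\mathbf v,\mathbf v'\in\Delta$. The total variation error is therefore at most $\omega$.

Let $\mathbf M$ and $\mathbf M'$ be independent draws from $P^{\mathrm{ind}}$. The variables $M_j-M_j'$ are independent and symmetric, and their even moments are at most those of a standard Gaussian. Jensen's inequality and expansion of the power give

$$\omega\le\mathbb E\Big(\sum_js_j(M_j-M_j')\Big)^{2k}\le(2k-1)!!\Big(\sum_js_j^2\Big)^k.$$

This is the bound in (c) under the normalization $\sum_js_j\pi_j=1$.

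For the last claim, take $\kappa=1$ and $3L$ references of similarity $1/(2L)$. Of these, $L$ predict $\mathbf e_1$ and are always retained, and $2L$ predict $\mathbf e_2$ and have retention probability $1/2$. Then $\mathrm{Var}(S)=\beta_i=1/(8L)$ and $\sum_js_j^2=6\beta_i$. Since $Q_1=1/(2S)$, $q_1^{\mathrm f}=1/2$ and $S\le3/2$,

$$\bar q_1-q_1^{\mathrm f}=\mathbb E\,\frac{(1-S)^2}{2S}\ge\frac{\beta_i}3.\qquad\square$$
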